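\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\xd}{\dot{\mathbf{x}}}
\newcommand{\xdd}{\ddot{\mathbf{x}}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tgrad}{\nabla^{\parallel}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
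\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\bf Barriers Made of Bending:\\ Geometric Fabrics with a Bounded Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A geometric fabric is a mechanical system whose paths are bent by a force that does no work. Such a system is usually kept out of obstacles by a metric or a potential that blows up at them. We ask whether bending alone can do this job without spoiling optimization, and show that it can. On every compact Riemannian manifold with smooth boundary and dimension at least two, we construct a zero work term, quadratic in velocity and supported near the boundary, under which no bounded force brings a trajectory to the boundary in finite time. For every smooth potential and positive definite damper, every trajectory has a Karush--Kuhn--Tucker (KKT) accumulation point. If the gradient of the potential does not vanish on the boundary, all accumulation points are KKT points. For generic smooth potentials, every trajectory therefore converges to a KKT point.

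Our term is unbounded and changes direction infinitely often near the boundary. For potentials that are only $C^1$ up to the boundary, it still guarantees a stationary accumulation point. No tame formula can match these guarantees: if a bending term is semialgebraic, or definable in any o-minimal structure, along one segment transverse to the boundary, then some $C^1$ potential makes a trajectory hit the boundary or converge to a nonstationary point. The construction also gives a magnetic field that keeps every charged particle inside any such domain, with no restriction on the topology of the boundary.
\end{abstract}

\section{Introduction}

Optimization fabrics, introduced by Ratliff et al.\ \cite{fabrics}, split the design of a robot's behavior into parts. A geometry says which paths the system prefers, a metric says how strongly it prefers them, and a potential states the task. Energization turns the geometry into a \emph{bending term}, a force that is homogeneous of degree two in velocity and does no work. Away from obstacles this term vanishes at rest, so it shapes the motion without moving the solutions of the task.

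At an obstacle the division of labor is less clear. The obstacle is a boundary of the configuration space. The system must never reach it, yet it must be able to converge to a constrained minimum lying on it. The theory in \cite{fabrics} lets the metric either stay finite or blow up at the boundary, and it presents the second option as a convenience. Its obstacle and joint limit components all take that option. This suggests a question. \emph{Is the blow-up of the metric needed, or can the geometry be the whole barrier?}

There are reasons for doubt. A bending term cannot brake, so it has to turn a head-on trajectory sideways, and around a sphere in $\R^3$ there is no continuous choice of side. It also has to hold off a constant force while the velocity tends to zero. A term strong enough to do that need not vanish in the limit, and it can then cancel the tangential part of the force too.

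This paper shows that, for Riemannian metrics and smooth compact domains, the geometry can be the whole barrier in every dimension $n\geq2$ and for every boundary topology. It also shows that every geometry given by a tame formula fails for some $C^1$ potential.

\subsection{Related work: Barrier metrics and zero work forces}

Repulsive potentials \cite{khatib} enforce constraints but change the minima of the task. Bylard et al.\ \cite{bylard} and Klein et al.\ \cite{klein} avoid that defect by using metrics that blow up at the constraint. Later work on fabrics \cite{vanwyk,medium} treats inequality constraints through a contact model, so trajectories may touch the boundary. Here the metric, the potential and the damper are all left unchanged, and there is no contact.

Chang and Marsden \cite{chang} combine gyroscopic and potential forces to avoid convex obstacles, and Sabattini et al.\ \cite{sabattini} use gyroscopic forces for groups of robots. Our problem asks for one force that serves all potentials and all initial velocities, including potentials whose minimum lies on the obstacle.

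The closest confinement theorems concern magnetic fields. Following a question of Colin de Verdi\`ere and Truc \cite{cdvt}, Martins \cite{martins2d} and Nguyen Duc, Raymond and V\~u Ng\d{o}c \cite{nrv} showed that suitable fields blowing up at the boundary of a planar domain confine every charged particle. Martins \cite{martins} extended this to higher dimensions when the boundary carries a nowhere vanishing closed one-form, which excludes the ball in $\R^3$. Our confinement proof also rests on a bound for tangential momentum, but needs no topological hypothesis. Enciso and Peralta-Salas \cite{enciso} nest toroidal magnetic barriers to obtain Lyapunov stability of a particle at rest. These papers do not treat constrained optimization, which takes most of our effort.

We borrow three ideas. In the plane, each layer of our construction is a metric connection with vectorial torsion, and such connections can trap geodesics in strips; see Agricola and Thier \cite[Example 4.2]{agricola} and the related example of Bates \cite{bates}. The use of infinitely many partial walls with staggered openings recalls the labyrinths of Jorge and Xavier \cite{jorge}. The treatment of nearly critical points in Section~\ref{sec:sign} follows Yomdin \cite{yomdin}.

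\subsection{The half-plane: A simple example of bending at a boundary}

Take the Euclidean half-plane with coordinates $(y,r)$, $r>0$. The usual repulsive geometry accelerates in the $r$ direction. Euclidean energization removes the acceleration along the velocity, so a head-on trajectory feels nothing and hits the wall, however strong the repulsion.

Turning sideways works better. Consider
\begin{equation}\label{eq:halfplane}
\ddot y=\frac{\dot r^2}{r^2}+u_y,\qquad \ddot r=-\frac{\dot y\,\dot r}{r^2}+u_r,
\end{equation}
where $\uu$ is a bounded force. The quadratic terms do no work, so the speed is bounded on bounded time intervals. The first equation then bounds $\int\dot r^2/r^2\,dt$, and hence $|\log r|$. The wall is never reached.

This system does not optimize, however. With the potential $\psi=y$ and unit damping, $(y,r)=(0,e^{-t})$ is a solution. It converges to a point where $\psi$ still decreases along the wall, because the bending cancels the gradient exactly.

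Our remedy is to cut a neighborhood of the boundary into thin layers and to change the turning direction from layer to layer. Some layers then push with the tangential force instead of against it, and crossing these costs energy. Each layer needs to cover only a patch of the boundary, which also removes the topological difficulty.

\subsection{Overview of the paper}

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:tame} shows that every tame bending term fails in one of the two ways just seen (Theorem~\ref{thm:tame}). Section~\ref{sec:layered} constructs the layered term and proves that it withstands all bounded forces (Theorem~\ref{thm:interior}). Section~\ref{sec:opt} builds toward the main result, Theorem~\ref{thm:main}, which identifies the accumulation points of the forced and damped system.

\section{Preliminaries}\label{sec:prelim}

\subsection{Manifolds and notation}

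Throughout, $\X$ is a compact smooth manifold of dimension $n\geq2$ with nonempty smooth boundary $\partial\X$. The energy is $\mathcal L_e=\frac12\xd^T\M_e(\x)\xd$, where the Riemannian metric $\M_e$ is smooth and positive definite up to and including the boundary. Inner products, norms, gradients and balls refer to this metric. If $\M_e\xdd+\f_e=\zero$ are the equations of motion of $\mathcal L_e$, the covariant acceleration is $D_t\xd=\xdd+\M_e^{-1}\f_e$.

The \emph{depth} $r(\x)$ is the distance to $\partial\X$. It is smooth on a collar $\{r\leq r_0\}$, which we identify with $\partial\X\times[0,r_0]$ along normal geodesics. There $\n=\nabla r$ is a unit vector field, and vectors orthogonal to it are \emph{tangential}. We split gradients as $\nabla\psi=\tgrad\psi+(\partial_r\psi)\n$.

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the system and on the trajectory, but never on time or depth.

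\subsection{Bending terms, potentials and dampers}

\begin{definition}
A \emph{bending term} assigns a vector $\bb(\x,\xd)\in\mathcal T_\x\X$ to each interior state. It is smooth for $\xd\neq\zero$, positively homogeneous of degree two in $\xd$, and satisfies $\ip{\bb}{\xd}=0$.
\end{definition}

Energizing a geometry $\xdd+\h_2=\zero$ with $\mathcal L_e$ gives an equation $D_t\xd=\bb$ with $\bb$ a bending term \cite{fabrics}. Conversely, each such equation is a geometry that equals its own energization. In dimension one all bending terms vanish, which is why we assume $n\geq2$. We study the driven system
\begin{equation}\label{eq:driven}
D_t\xd=\bb(\x,\xd)+\uu(t)
\end{equation}
with continuous $\uu$. Since $\bb$ does no work, the speed $|\xd|$ is Lipschitz in time with constant $\sup|\uu|$.

\begin{definition}
A \emph{finite potential} is a function $\psi\in C^1(\X)$ that is smooth in the interior. It is a \emph{smooth potential} if it is smooth up to the boundary. A \emph{damper} is a positive definite linear map $\B(\x,\xd)$ of the tangent space that depends smoothly on position and velocity, up to the boundary.
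\end{definition}

The forced and damped system is
\begin{equation}\label{eq:forced}
D_t\xd=\bb(\x,\xd)-\nabla\psi-\B\xd.
\end{equation}
Its total energy $E=\frac12|\xd|^2+\psi$ satisfies $\dot E=-\ip{\B\xd}{\xd}$.

\begin{definition}
A point is \emph{stationary} if it is interior with $\nabla\psi=\zero$, or lies on $\partial\X$ with $\tgrad\psi=\zero$. A stationary point is a \emph{KKT point} if it is interior or satisfies $\partial_r\psi\geq0$.
\end{definition}

\section{Tame bending terms}\label{sec:tame}

Formulas used in design are built from algebraic operations, exponentials, logarithms, and analytic functions restricted to compact boxes. All such formulas are definable in one o-minimal expansion of the real field \cite{vdm}. We need two standard facts about these structures \cite{vdd}. Derivatives of definable functions are definable, and a definable function $\varphi:(0,s_0]\to\R$ has a limit in $[-\infty,\infty]$ as $s\to0$. It follows that
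\begin{equation}\label{eq:tame}
s\varphi'(s)\to0\quad\text{if $\varphi$ is smooth, bounded and definable,}
\end{equation}
since any other limit would make $\varphi$ unbounded.

\begin{definition}
A bending term is \emph{tame} at a boundary point if, in some boundary chart $(s,\z)$ centered at that point with $\X=\{s\geq0\}$, the head-on bending
\[
\g(s)=\bb\big((s,\zero),-\partial_s\big),\qquad 0<s\leq s_0,
\]
is definable in an o-minimal expansion of the real field.
\end{definition}

This holds, for example, whenever the geometry and the metric are definable in the chart.

\begin{theorem}[Tame bending fails]\label{thm:tame}
Let $\bb$ be tame at $\x_*\in\partial\X$, and let $\B$ be any damper. There are a finite potential, smooth except possibly at $\x_*$, and a solution of \eqref{eq:forced} starting in the interior, such that either the solution reaches $\x_*$ in finite time, or it converges to $\x_*$ and $\x_*$ is not stationary.
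\end{theorem}

\begin{proof}
With $\|\cdot\|$ the coordinate norm, put $q(s)=(\|\g(s)\|^2+s^{-3})^{-1/4}$. Move along the axis $\z=\zero$ by $\dot s=-q(s)$. This motion tends to $\x_*$, and it solves \eqref{eq:forced} exactly when
\begin{equation}\label{eq:needed}
\nabla\psi(s,\zero)=q^2\g-qq'\,\partial_s-q^2\,\nabla_{\partial_s}\partial_s+q\,\B\,\partial_s .
\end{equation}
The derivative $(q^2)'$ has a limit at $0$, and this limit is zero because $0<q^2\leq s^{3/2}$. So $q$, $qq'$ and $q^2\g$ are bounded and definable. The right side of \eqref{eq:needed} tends to $\g_0=\lim q^2\g$.

Let $\p(s)$ be the covector obtained by applying $\M_e$ to that right side. It is a smooth function of $(s,q,qq',q^2\g)$. Hence it extends continuously to $s=0$, and $s\p'(s)\to\zero$ by \eqref{eq:tame}. Write $\p(s)-\p(0)=(p_1(s),\p_2(s))$ for the $s$ and $\z$ components. Choose a smooth bump function $\chi_0$ on $\R^{n-1}$ that equals one near the origin and is supported in the unit ball. Near $\x_*$ define
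\[
\psi(s,\z)=\p(0)\cdot(s,\z)+\chi_0(\z/s)\Big(\int_0^sp_1(\sigma)\,d\sigma+\p_2(s)\cdot\z\Big).
\]
The second term is supported in the cone $\|\z\|\leq s$. There it is $o(s)$ and its derivative is $o(1)$. So $\psi$ is $C^1$, is smooth away from $\x_*$, and satisfies \eqref{eq:needed}. Extend it to $\X$ with a cutoff, and start the motion close to $\x_*$.

If $\g_0=\zero$, then $q^4s^{-3}=1-\|q^2\g\|^2\to1$. Thus $q\sim s^{3/4}$, and the motion reaches $s=0$ in finite time. If $\g_0\neq\zero$, the zero work condition gives $\ip{\g_0}{\partial_s}=0$. A nonzero multiple of $\n$ is not orthogonal to the transverse vector $\partial_s$. Therefore $\nabla\psi(\x_*)=\g_0$ has a nonzero tangential part.
\end{proof}

\begin{remark}
Suppose $\bb=r^{-2\kappa}\bb_0$ for an integer $\kappa\geq1$, where $\bb_0$ is smooth up to the boundary and $\bb_0(\x_*,-\n)\neq\zero$. Using collar coordinates, taking $q=s^\kappa$ and omitting $\chi_0$ then gives a counterexample with a smooth potential. We do not know whether a smooth potential can be found for every tame term.
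\end{remark}

\section{Layered bending terms}\label{sec:layered}

\subsection{Gates and blocks}

Cover $\partial\X$ by finitely many open patches, each with closure inside a chart. For each patch choose a smooth cutoff $\rho:\partial\X\to[0,1]$ that equals one on the patch and is supported in the chart, and extend it to be constant along normal geodesics. Choose also a smooth orthonormal tangential frame on the part of the collar over the chart. Pair the cutoff with each frame vector and with its negative. List all the resulting pairs as $(\rho_i,\e_i)$, with indices taken modulo their number $N$.

The Lebesgue number lemma gives a radius $\ell_0>0$ with the following property.
\begin{itemize}
\item[(G)] For every $\x$ with $r(\x)\leq r_0/2$ and every tangential vector $\w$ at $\x$, there is an $i$ such that $\rho_i=1$ on the ball of radius $\ell_0$ about $\x$, and $\ip{\w}{\e_i(\x)}\geq|\w|/\sqrt n$.
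\end{itemize}

Fix a smooth function $\chi:\R\to[0,1]$ that is supported in $(0,1)$ and equals one on $[\frac13,\frac23]$.

\begin{definition}[Layered bending term]\label{def:layered}
For a large integer $m_0$, set
\begin{align}
\W&=r^{-24}\sum_{m\geq m_0}\chi(r^{-15}-m)\,\rho_m\,\e_m,\label{eq:W}\\
\bb(\x,\xd)&=\ip{\xd}{\n}\Big(\ip{\xd}{\n}\,\W-\ip{\xd}{\W}\,\n\Big).\label{eq:b}
\end{align}
The layer $\{m\leq r^{-15}\leq m+1\}$ is a \emph{gate}, and $m\bmod N$ is its \emph{type}. \emph{Block} $j$ is the union of the gates $m=jN,\dots,jN+N-1$. Its entry face, the one farther from the boundary, has depth $\eps_j=(jN)^{-1/15}$.
\end{definition}

This is a bending term. It is smooth in the interior and quadratic in velocity, and for large $m_0$ it vanishes outside any prescribed neighborhood of the boundary. From now on $\bb$ denotes this term.

In gate $m$ we write $\e=\e_m$ and $\W=k\e$. In a gate of block $j$, with $\eps=\eps_j$, the scales are
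\begin{equation}\label{eq:scales}
\begin{gathered}
\text{thickness}\leq C\eps^{16},\qquad 0\leq k\leq C\eps^{-24},\qquad |\bb|\leq k|\xd|^2,\\
k\geq c\,\eps^{-24}\rho_m\ \text{ on a sublayer of thickness at least } c\,\eps^{16}.
\end{gathered}
\end{equation}
Put $a=\ip{\xd}{\e}$ where $\e$ is defined. The $\e$ and $\n$ components of \eqref{eq:driven} are
\begin{equation}\label{eq:components}
\dot a=k\dot r^2+\ip{\uu}{\e}+O(|\xd|^2),\qquad
\ddot r=-ka\dot r+\ip{\uu}{\n}+O(|\xd|^2).
\end{equation}
The error terms come from differentiating $\e$ and $\n$, so they are uniform in the depth.

\subsection{Interior trajectories}

A \emph{crossing} of a gate or block is a compact time interval during which the trajectory stays in that layer and passes from one face to the other. A crossing of a block contains a crossing of each of its gates.

If $\inf r=0$ along a trajectory, then block $j$ has a crossing $I_j=[t_j,t_j']$ for every large $j$. We take $t_j'$ to be the first time at depth $\eps_{j+1}$, and $t_j$ to be the last earlier time at depth $\eps_j$. Then $t_j'\leq t_{j+1}$.

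\begin{lemma}\label{lem:time}
Consider a solution of \eqref{eq:driven} with bounded $|\xd|$ and $|\uu|$, and let $\eps=\eps_j$. If gate $m$ of block $j$ is crossed in time $\tau$, with $\rho_m=1$ along the way, then over that crossing
\begin{equation}\label{eq:impulse}
\int k\dot r^2\,dt\geq c\,\eps^8/\tau .
\end{equation}
Moreover, every crossing of block $j$ lasts at least $c\,\eps^8$.
\end{lemma}

\begin{proof}
By \eqref{eq:scales}, $\int\sqrt k\,|\dot r|\,dt\geq c\,\eps^4$, and the Cauchy--Schwarz inequality gives \eqref{eq:impulse}. Integrating the first equation of \eqref{eq:components} then yields $c\,\eps^8/\tau\leq C+C\tau$. Hence $\tau\geq c\,\eps^8$.

A block crossing that leaves the ball of radius $\ell_0$ about its starting point lasts at least $c$. If it stays in that ball, then by (G) it contains a gate crossing of the kind just considered.
\end{proof}

\begin{theorem}[Bending alone is a barrier]\label{thm:interior}
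Let $\bb$ be the layered term, and let $\uu$ be bounded on $[0,T)$ with $T<\infty$. Every interior solution of \eqref{eq:driven} on $[0,T)$ stays in a compact subset of the interior.
\end{theorem}

\begin{proof}
The speed is at most $|\xd(0)|+T\sup|\uu|$. If $\inf r=0$, Lemma~\ref{lem:time} gives $T\geq\sum_j|I_j|\geq c\sum_j j^{-8/15}=\infty$.
\end{proof}

\begin{remark}
Any term with this property must be unbounded. Indeed, suppose $|\bb|\leq Cr^{-\kappa}|\xd|^2$ with $1\leq\kappa<2$. The motion $\dot r=-r^{\kappa/2}$ along a normal geodesic then needs only a bounded force, and it arrives in finite time. Since head-on bending is tangential, it is the tangential part that must be unbounded. Our system is therefore not boundary conforming in the sense of \cite{fabrics}, and the general fabric theorem there does not apply to it.

For Theorem~\ref{thm:interior} alone, growth $r^{-2}$ suffices. Replace $r^{-24}$ by $r^{-2}$ and $r^{-15}$ by $\log(1/r)$ in \eqref{eq:W}; the same proof shows that each block takes time at least $c$. The large exponents serve the optimization argument below.
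\end{remark}

The same layering removes the topological hypothesis from magnetic confinement. Unlike the fields in \cite{martins}, the field below vanishes between layers.

\begin{proposition}[Magnetic confinement]
There is a smooth exact two-form $\omega$ on the interior of $\X$ such that no solution of $\ip{D_t\xd}{\cdot}=\omega(\xd,\cdot)+\ip{\uu}{\cdot}$ with bounded $\uu$ approaches the boundary in finite time.
\end{proposition}

\begin{proof}
Let $y_1,\dots,y_L$ be the components of an embedding of $\partial\X$ in $\R^L$. Extend them to be constant along normal geodesics, and take indices modulo $L$. Put $A_m=m\,\chi(r^{-1}-m)$ and $\omega=\mathrm d\sum_{m\geq m_0}A_m\,\mathrm dy_m$.

A solution that approaches the boundary in finite time has bounded speed, so it converges to some $\x_*\in\partial\X$. Choose an index $i$ and a smooth tangential field $\w$ near $\x_*$ with $\mathrm dy_i(\w)=1$. In each layer $\{m\leq r^{-1}\leq m+1\}$ with $m\equiv i$ we have
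\[
\tfrac{d}{dt}\ip{\xd}{\w}=\dot A_m+O(1).
\]
During a crossing of this layer $A_m$ rises from $0$ to $m$. For large $m$ this contradicts the speed bound.
\end{proof}

\section{Optimization over layered fabrics}\label{sec:opt}

Fix a finite potential, a damper, and a solution of \eqref{eq:forced} that starts in the interior. Let $\Omega$ be the set of accumulation points of $\x(t)$.

\begin{lemma}\label{lem:basic}
The solution exists and is interior for all $t\geq0$. It satisfies $\int_0^\infty|\xd|^2dt<\infty$ and $\xd\to\zero$. The set $\Omega$ is nonempty, compact and connected, and its interior points are stationary.
\end{lemma}

\begin{proof}
Since $E$ decreases, the speed and the force $\uu=-\nabla\psi-\B\xd$ are bounded. Theorem~\ref{thm:interior} gives global existence. By compactness $\dot E\leq-c|\xd|^2$, so the speed is square integrable. It is also Lipschitz, so it tends to zero. The topological properties of $\Omega$ hold for any curve in a compact manifold.

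Suppose $\x(T_l)\to\x_*$ with $T_l\to\infty$ and $\x_*$ interior. Uniformly on $[T_l,T_l+1]$ we have $\x\to\x_*$, $\xd\to\zero$ and $D_t\xd\to-\nabla\psi(\x_*)$. This forces $\nabla\psi(\x_*)=\zero$.
\end{proof}

The last argument fails at the boundary, where $\bb$ need not tend to zero. We replace it with three estimates. The first says that crossing blocks in the presence of a tangential force dissipates energy. The second prevents slow drift along the boundary. The third determines the sign of $\partial_r\psi$.

\subsection{The cost of crossing a block}

Choose $\Lambda>1$ such that, along the solution and on the support of each $\rho_i$,
\begin{equation}\label{eq:Lambda}
|\B\xd|+|\ip{\xd}{\nabla_{\xd}\e_i}|\leq(\Lambda-1)|\xd|.
\end{equation}

\begin{definition}
Suppose $\inf r=0$, and put $\x_j=\x(t_j)$. Block $j$ is \emph{costly} if at least one of the following holds:
\begin{enumerate}
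\item $|\xd(t_j)|\geq\eps_j^2$;
\item for some $i$, both $\rho_i=1$ and $\ip{-\nabla\psi}{\e_i}\geq\Lambda\eps_j^2$ on the ball of radius $\eps_j^2$ about $\x_j$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:cost}
Every costly block satisfies $\int_{I_j}|\xd|^2dt\geq c\,\eps_j^{15}$. Consequently, the sum of $1/j$ over the costly blocks is finite.
\end{lemma}

\begin{proof}
Write $\eps=\eps_j$ and $Q=\int_{I_j}|\xd|^2dt$. The speed is Lipschitz. So on any interval of length $\tau$ on which its maximum is $s$,
\begin{equation}\label{eq:peak}
\int|\xd|^2dt\geq c\,s^2\min(s,\tau).
\end{equation}
If the speed reaches $\eps^2$ on $I_j$, then \eqref{eq:peak} and Lemma~\ref{lem:time} give $Q\geq c\,\eps^{12}$.

Otherwise $|\xd|<\eps^2$ on $I_j$, and the second condition holds for some $i$. Put $a=\ip{\xd}{\e_i}$. While the trajectory is in the ball, \eqref{eq:Lambda} gives
\begin{equation}\label{eq:push}
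\dot a\geq\ip{\bb}{\e_i}+\eps^2 .
\end{equation}

Suppose the trajectory leaves the ball during $I_j$, for the first time after a duration $\tau$. Integrating \eqref{eq:push} and using \eqref{eq:scales} gives $\eps^2\tau\leq2\eps^2+C\eps^{-24}Q$. The distance traveled is at least $\eps^2$, so by Cauchy--Schwarz,
\[
\eps^4\leq\tau Q\leq2Q+C\eps^{-26}Q^2 .
\]
Hence $Q\geq c\,\eps^{15}$.

Suppose instead that it stays in the ball. It then crosses the gate of type $i$ there, say in time $\tau$ and with maximal speed $s$. In that gate $\ip{\bb}{\e_i}=k\dot r^2$, so \eqref{eq:impulse} and \eqref{eq:push} give
\[
c\,\eps^8/\tau+\eps^2\tau\leq2s .
\]
Thus $s\geq c\,\eps^5$ and $s\tau\geq c\,\eps^8$. By \eqref{eq:peak}, $Q\geq c\min(\eps^{15},\eps^{13})=c\,\eps^{15}$.

The last claim follows from $\eps_j^{15}=1/(jN)$ and Lemma~\ref{lem:basic}.
\end{proof}

\subsection{Motion along the boundary}

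Lemma~\ref{lem:cost} still allows rare, slow excursions along a level set of $\psi$. To exclude them, we first show that one gate cannot cancel a tangential force for long when a normal force is also present.

\begin{lemma}\label{lem:planar}
Let $a$ and $q>0$ be $C^1$ functions on a compact interval $J$ with
\[
\dot a=kq^2-\phi,\qquad\dot q=-kaq+\mu .
\]
Assume that $0\leq k(t)\leq C_0\eta^{-2}$ and $c_0\leq\phi(t),\mu(t)\leq C_0$, where $\eta,c_0,C_0>0$. Then
\[
|J|\leq C\Big(\eta+\max_J(|a|+q)+\eta^{-1}\int_Jq\,dt\Big),
\]
where $C$ depends only on $c_0$ and $C_0$.
\end{lemma}

\begin{proof}
We use the Lipschitz functions
\[
\zeta=\min(q,\eta)\,\min\Big(1,\frac{\max(-a,0)}{q}\Big),\qquad R=\sqrt{a^2+(q-\eta)^2}.
\]
Note that $0\leq\zeta\leq\eta$. At almost every time one of the following cases applies.
\begin{itemize}
\item If $a\geq0$, then $\zeta=0$ and $\dot\zeta=0$.
\item If $a\leq-q$ and $q\leq\eta$, then $\zeta=q$ and $\dot\zeta\geq\mu$.
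\item If $a\leq-q$ and $q>\eta$, then $\zeta=\eta$ and $\dot\zeta=0$.
\item If $-q<a<0$ and $q\leq\eta$, then $\zeta=-a$ and $\dot\zeta=\phi-kq^2\geq c_0-C_0q/\eta$.
\item If $-q<a<0$ and $q>\eta$, then $\zeta=-\eta a/q$ and $|\dot\zeta|\leq2\eta(kq+C_0/q)\leq Cq/\eta$.
\end{itemize}
When $q>\eta$, constants can be absorbed into $Cq/\eta$. So in all cases
\begin{equation}\label{eq:zeta}
\dot\zeta\geq c\,\mathbf 1_{\{a<0\}}-Cq/\eta .
\end{equation}

Where $R>0$ we have
\[
\dot R=\frac{kq\eta\,a}{R}-\frac{\phi a+\mu(\eta-q)}{R}.
\]
The first term is at most $C_0q/\eta$. The second fraction is bounded, and it is at least $c_0$ when $a\geq0$ and $q\leq\eta$. On $\{R=0\}$ we have $q=\eta$, and $\dot R=0$ almost everywhere. Therefore
\begin{equation}\label{eq:R}
\dot R\leq-c+C\,\mathbf 1_{\{a<0\}}+Cq/\eta .
\end{equation}
Integrating \eqref{eq:zeta} bounds the measure of $\{a<0\}$ by $C(\eta+\eta^{-1}\int q)$. Integrating \eqref{eq:R} then bounds $|J|$.
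\end{proof}

\begin{proposition}\label{prop:drift}
If $\x_*\in\Omega\cap\partial\X$ and $\partial_r\psi(\x_*)\neq0$, then $\x_*$ is stationary.
\end{proposition}

\begin{proof}
Put $\F=-\nabla\psi(\x_*)$, and suppose that its tangential part is nonzero. Choose $T_l\to\infty$ with $\x(T_l)\to\x_*$. Uniformly on $[T_l,T_l+3]$ we have $\x\to\x_*$, $\xd\to\zero$ and $\uu\to\F$. Below, $l$ is large and $o(1)$ refers to $l\to\infty$.

The term $\bb$ vanishes when $\dot r=0$. At every zero of $\dot r$, therefore, $\ddot r=\ip{\F}{\n}+o(1)$, which has a fixed sign. So $\dot r$ has at most one zero, and there is a closed subinterval of length one on which it has none. We restrict to this subinterval.

From here on we use only \eqref{eq:driven} with $\uu=\F+o(1)$. Since $\bb$ is even in velocity, we may reverse time, and so assume that $\dot r$ has the sign of $\ip{\F}{\n}$. With $q=|\dot r|>0$, equations \eqref{eq:components} become
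\begin{equation}\label{eq:frozen}
\dot a=kq^2+\ip{\F}{\e}+o(1),\qquad\dot q=-kaq+|\ip{\F}{\n}|+o(1),
\end{equation}
where the inner products are taken at $\x_*$.

\emph{Some gates cannot be crossed.} By (G), there is a type $i$ with $\rho_i=1$ near $\x_*$ and $\ip{\F}{\e_i}>0$. Suppose a gate of this type is crossed, in a block of depth $\eps$. During the crossing $\dot a\geq c$ and $|a|\leq1$. Consider the complex number $Z=a+\mathrm i(q+\eps^{24})$. By \eqref{eq:frozen} and \eqref{eq:scales},
\[
\dot Z=-\mathrm i\,kqZ-kq\,\eps^{24}+O(1)=-\mathrm i\,kqZ+O(1).
\]
Thus $\frac d{dt}\arg Z=-kq+O(1/|Z|)$. Since $0<\arg Z<\pi$,
\[
\int kq\,dt\leq\pi+C\int\frac{dt}{|a|+\eps^{24}}
\leq\pi+C\int_{-1}^1\frac{da}{|a|+\eps^{24}}\leq C\log\frac1\eps .
\]
But \eqref{eq:scales} gives $\int kq\,dt\geq c\,\eps^{-8}$. As $\eps\to0$ with $l$, this is impossible.

\emph{No gate can hold the trajectory.} The depth is monotone and no gate of type $i$ is crossed, so the trajectory meets at most $N+1$ gates. It spends an interval $J$ of length at least $1/(N+1)$ in one of them. Passing to a subsequence, we may assume that the pair $(\rho,\e)$ of this gate does not depend on $l$.

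If $\x_*$ is outside the support of $\rho$, then $D_t\xd=\F+o(1)$ on $J$, which contradicts $\xd\to\zero$. So $\e$ is defined near $\x_*$. For any smooth tangential field $\w$ orthogonal to $\e$, we have $\frac d{dt}\ip{\xd}{\w}=\ip{\F}{\w}+o(1)$ on $J$, and hence $\ip{\F}{\w}=0$. The tangential part of $\F$ is therefore a nonzero multiple of $\e$. The multiple is negative, because $\dot a\geq\ip{\F}{\e}+o(1)$ and $a\to0$.

Lemma~\ref{lem:planar} now applies to \eqref{eq:frozen} with $\eta=\eps^{12}$, where $\eps$ is the depth of the block containing this gate. Since $\int_Jq\,dt\leq C\eps^{16}$, it gives $|J|\leq C(\eps^{12}+o(1)+\eps^4)$. This contradicts $|J|\geq1/(N+1)$.
\end{proof}

\subsection{The sign of the multiplier}\label{sec:sign}

It remains to keep the trajectory from approaching stationary points at which the potential pushes away from the boundary. Near such points, a path that approaches the boundary through nearly critical points of the tangential problem must climb in $\psi$, whereas the energy falls. For smooth potentials this observation can be made quantitative with no nondegeneracy assumption.

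\begin{lemma}\label{lem:sard}
Let $\psi$ be a smooth potential, and fix $\gamma,C_1>0$. For small $\eps$, let $S$ be a set of points with depths in $[\eps,2\eps]$ such that, for all $\x,\x'\in S$,
\[
|\tgrad\psi(\x)|\leq C_1\eps^2,\qquad\partial_r\psi(\x)\leq-\gamma,
\]
\[
r(\x')<r(\x)\ \Longrightarrow\ \psi(\x')\leq\psi(\x)+C_1\eps^2 .
\]
Then $r(S)$ can be covered by $C\eps^{-1/2}$ intervals of length $C\eps^2$, with $C$ independent of $\eps$ and $S$.
\end{lemma}

\begin{proof}
Cover the collar by finitely many compact coordinate boxes $(r,\y)\in[0,r_0]\times[0,1]^{n-1}$. Cut the part with $\eps\leq r\leq2\eps$ into $O(\eps^{-1/2})$ smaller boxes whose tangential sides are at most $\lambda=\eps^{1/(2n)}$.

Fix a small box that meets $S$. On it $\partial_r\psi\leq-\gamma/2$. Let $P$ be the Taylor polynomial of $\psi$ of degree $4n$ at its center. On the box, $|\partial_\y\psi-\partial_\y P|\leq C\lambda^{4n}=C\eps^2$. For a large enough constant $C_2$, the points of $S$ in the box therefore belong to the semialgebraic set
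\[
A=\{(r,\y)\text{ in the box}:\ \|\partial_\y P\|^2\leq C_2\eps^4\}.
\]
On all of $A$ we have $|\partial_\y\psi|\leq C\eps^2$.

Take a cylindrical decomposition of $A$ with $r$ as the first variable \cite[Section 2.3]{bcr}. It writes $A$ as a finite union of cells. Each cell is a point, or the image of an open cube under a semialgebraic homeomorphism whose $r$ component is affine. The number of cells, and the number and degrees of the polynomials describing these maps, are bounded in terms of $n$ alone, because the same is true of the description of $A$.

Join two points of one cell by the image of a straight segment. Along this path $r$ is monotone. Each other coordinate is a continuous semialgebraic function of bounded complexity, so it has a bounded number of intervals of monotonicity. The path thus has length at most $C$.

If $\x,\x'\in S$ lie in the same cell and $r(\x')<r(\x)$, integrating along the path gives
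\[
C_1\eps^2\geq\psi(\x')-\psi(\x)\geq\tfrac\gamma2\big(r(\x)-r(\x')\big)-C\eps^2 .
\]
So each cell contributes one interval of length $C\eps^2$, and there are $O(\eps^{-1/2})$ cells in all.
\end{proof}

\subsection{Fabrics with a bounded metric}

\begin{theorem}[Optimization by bending alone]\label{thm:main}
Let $\X$ be a compact Riemannian manifold of dimension at least two with smooth boundary, and let $\bb$ be the layered term of Definition~\ref{def:layered}. For every finite potential $\psi$, every damper and every interior initial state, the solution of \eqref{eq:forced} is interior for all $t\geq0$, and $\xd\to\zero$. Moreover:
\begin{enumerate}
\item Some accumulation point of $\x(t)$ is stationary. If $\nabla\psi$ has no zero on $\partial\X$, all accumulation points are stationary.
\item If $\psi$ is a smooth potential, some accumulation point is a KKT point. If also $\nabla\psi$ has no zero on $\partial\X$, all accumulation points are KKT points.
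\item If $\psi$ is a smooth potential with finitely many KKT points and $\nabla\psi$ has no zero on $\partial\X$, then $\x(t)$ converges to a KKT point.
\end{enumerate}
\end{theorem}

\begin{proof}
The first claims are contained in Lemma~\ref{lem:basic}.

\emph{Part 1.} Suppose $\Omega$ has no stationary point. Then $\Omega\subset\partial\X$, so $r\to0$, and $|\tgrad\psi(\x(t))|\geq c$ for large $t$. The times $t_j$ tend to infinity by Theorem~\ref{thm:interior}. Property (G) and the uniform continuity of $\nabla\psi$ show that block $j$ is costly for all large $j$. This contradicts Lemma~\ref{lem:cost}.

Now assume that $\nabla\psi$ has no zero on $\partial\X$. The stationary points of $\Omega$ form a nonempty closed subset, and we show that it is open in $\Omega$. Near an interior point this follows from Lemma~\ref{lem:basic}. Near a stationary boundary point we have $\partial_r\psi\neq0$, so it follows from Lemma~\ref{lem:basic} and Proposition~\ref{prop:drift}. Since $\Omega$ is connected, all its points are stationary.

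\emph{Part 2.} Suppose $\Omega$ has no KKT point. Again $\Omega\subset\partial\X$ and $r\to0$. By compactness there is a $\gamma>0$ such that
\begin{equation}\label{eq:notKKT}
\max\big(|\tgrad\psi|,\,-\partial_r\psi\big)\geq\gamma\quad\text{at $\x(t)$ for all large $t$.}
\end{equation}
For small $\eps$, consider the blocks with $\eps\leq\eps_j<2\eps$. There are at least $c\,\eps^{-15}$ of them, and their entry depths are at least $c\,\eps^{16}$ apart. Let $S$ be the set of entry points $\x_j$ of those that are not costly.

At a point $\x_j\in S$, property (G) and the Lipschitz continuity of $\nabla\psi$ give $|\tgrad\psi|\leq C\eps^2$. By \eqref{eq:notKKT}, $\partial_r\psi\leq-\gamma$ there. Also $|\xd(t_j)|<\eps_j^2$, so for $j'>j$,
\[
\psi(\x_{j'})\leq E(t_{j'})\leq E(t_j)\leq\psi(\x_j)+\tfrac12\eps_j^4 .
\]
Lemma~\ref{lem:sard} applies. It shows that $S$ has at most $C\eps^{-1/2}\eps^{-14}=o(\eps^{-15})$ points.

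Thus at least $c\,\eps^{-15}$ blocks in this range are costly. By Lemma~\ref{lem:cost} they contribute at least $c$ to $\int|\xd|^2dt$. Summing over dyadic values of $\eps$ contradicts Lemma~\ref{lem:basic}. So $\Omega$ contains a KKT point.

If $\nabla\psi$ has no zero on $\partial\X$, the stationary set is the disjoint union of two closed sets: the KKT points, and the boundary points with $\tgrad\psi=\zero$ and $\partial_r\psi\leq0$. By Part 1 and connectedness, $\Omega$ lies in the first.

\emph{Part 3.} By Part 2, $\Omega$ is a connected subset of a finite set.
\end{proof}

The hypotheses of Part 3 hold on an open dense set of smooth potentials, namely the Morse functions whose gradient has no zero on the boundary. With no genericity assumption, Part 2 shows that for a smooth potential every convergent trajectory has a KKT limit, and that $\psi(\x(t))$ always tends to the value of $\psi$ at a KKT point. In particular, for a smooth convex potential on a smooth compact convex domain in $\R^n$, it tends to the minimum.

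\begin{remark}[Adding a nominal geometry]
The proofs use the force $\uu$ only through the energy identity and the estimate $\uu=-\nabla\psi+O(|\xd|)$. Both remain true if we add another bending term that is bounded by $C|\xd|^2$. So the layered term can be attached to any geometry that is regular up to the boundary, and it leaves that geometry unchanged outside an arbitrarily thin collar.
\end{remark}

\section{Conclusions}

A geometric fabric does not need a singular metric to respect a smooth boundary. On a compact Riemannian domain, one zero work term keeps all trajectories interior and, for generic smooth potentials, brings all of them to KKT points. That term is independent of the potential and the damper. Theorem~\ref{thm:tame} shows why such a term does not arise in ordinary design: with a bounded metric, no tame geometry can both confine and optimize for all finite potentials.

These are existence results. The layered term grows too quickly for direct numerical use, and we prove no convergence rate and no positive clearance from the obstacle. We have not treated corners or Finsler metrics. When $\nabla\psi$ vanishes somewhere on the boundary, we obtain one KKT accumulation point for smooth $\psi$ and do not know whether all accumulation points are KKT. It also remains open whether growth of order $r^{-2}$, which is the least power that gives confinement, is enough for optimization.

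\end{document}
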